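# The optimal cost of finding slow points in random neural networks with independent couplings: a 2/3 law beyond the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady states of a non-gradient neural dynamics can be sought by minimizing a quasi-potential, half the squared speed. We determine the optimal rate of this minimization for the random recurrent network with independent Gaussian couplings, a smooth odd sigmoid such as tanh, and optional static Gaussian inputs. Cost is the number of products with the coupling matrix or its transpose, and the network size tends to infinity first. Reaching speed $\epsilon$ at non-vanishing activity costs $\Theta(\log(1/\epsilon))$ products in the ordered phase of the driven network, and $\Theta(\epsilon^{-2/3})$ products throughout the chaotic phase. In the chaotic phase, the least energy per neuron attainable with $K$ products is therefore of order $K^{-3}$. The lower bound holds for all adaptive randomized algorithms and follows from an inequality between fluctuation and response. The upper bound comes from a single-neuron process built on curve shortening flow. Without inputs, slow points of non-vanishing activity are absent up to the edge of chaos and fill an explicit interval of activities beyond it.

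## I. Introduction

A common way to understand a recurrent network is to locate the states where it moves slowly [1]. Qiu and Huang [2] turned this practice into a statistical mechanics. They used the kinetic energy as a quasi-potential, proposed Langevin dynamics to search for its ground states, and studied its Boltzmann measure with replicas across the transition to chaos [3]. Their optimization viewpoint raises a question that a static calculation cannot answer. How fast can this energy be lowered, and does the answer change at the edge of chaos?

Earlier work on the steady states of this network mostly counts them. Their proliferation was predicted in Ref. [4], their expected number and distribution were derived in Ref. [5], and the expected number was recently established rigorously [6]. These results do not provide a search procedure. For spin glasses and related models, algorithms built from orthogonal increments [7–9] approach the best value available to Lipschitz algorithms. The results closest to ours concern isotropic random equations [10] and perceptrons [11]. They identify what can be reached as the number of iterations grows, but not the optimal rate of approach. Sharp rates are known in worst-case settings such as linear systems [12] and Lipschitz monotone equations, where residual $\epsilon$ costs order $1/\epsilon$ evaluations [13]. General fixed-point problems require exponentially many evaluations [14].

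Here we find the sharp rate for the random network with independent couplings. At every point of the chaotic phase, order $\epsilon^{-2/3}$ matrix–vector products are necessary and sufficient to reach speed $\epsilon$ at non-vanishing activity. The exponent does not depend on the gain, the input strength or the choice of sigmoid within our class. It is smaller than the worst-case exponent for monotone equations, although the problem is not monotone.

The exponent has a simple origin. Let $A$ be the amplitude of the part of the final state that the algorithm has not yet queried. Chaos forces a response comparable to $A$, and the product of fluctuation and response can decrease only slowly. One product then lowers $A$ by at most a constant times $A^3+\epsilon$, which creates a bottleneck at $A\approx\epsilon^{1/3}$. The harder task is to show that the term $A^3$ can really be gained.

The results have three limitations. We treat uncorrelated couplings only, we take $N\to\infty$ at fixed $\epsilon$, and we count only matrix–vector products. The neuron-wise update rules of our algorithm do not depend on $N$, but they come from a fixed-point theorem, and we do not bound the cost of computing them.

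## II. Model

The currents $\mathbf x\in\mathbb R^N$ obey
$$
\dot{\mathbf x}=\mathbf F(\mathbf x)=-\mathbf x+\mathbf J\phi(\mathbf x)+\mathbf b .\tag{1}
$$
All entries $J_{ij}\sim\mathcal N(0,g^2/N)$, including the diagonal, and all inputs $b_i\sim\mathcal N(0,D)$ are independent, with $g>0$ and $D\ge0$. Apart from the diagonal, $D=0$ is the uncorrelated model of Ref. [2]. The case $D>0$ is the model of Ref. [5].

We assume that $\phi$ is odd and smooth, that it and each of its derivatives are bounded, that $\phi'(0)=1$, and that $\phi''<0$ on $(0,\infty)$. Put $L=\sup|\phi'''|$. The main example is $\tanh$, for which $L=2$. We write $\mathbf J=g\mathbf W$ and $\psi=g\phi$, so that $0<\psi'\le g$, and set $\bar q=\sup\psi^2$.

For vectors, $\langle\mathbf u,\mathbf v\rangle=N^{-1}\sum_iu_iv_i$ and $|\mathbf u|^2=\langle\mathbf u,\mathbf u\rangle$. For random variables, $\|\cdot\|$ is the $L^2$ norm. "With high probability" means with probability tending to one as $N\to\infty$. In this sense $\|\mathbf W\|_{\rm op}\le3$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\epsilon$.

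The quasi-potential, the activity and the mean squared slope are
$$
E(\mathbf x)=\tfrac N2|\mathbf F(\mathbf x)|^2,\qquad q(\mathbf x)=|\psi(\mathbf x)|^2,\qquad \chi(\mathbf x)=|\psi'(\mathbf x)|^2 .
$$
An *$(\epsilon,q_0)$-slow point* is a state with $|\mathbf F(\mathbf x)|\le\epsilon$ and $q(\mathbf x)\ge q_0$. The second condition excludes the silent state when $D=0$. When $D>0$ it is automatic for small $\epsilon$ and $q_0$, because $|\mathbf x-\mathbf b|\le\epsilon+3\sqrt{q(\mathbf x)}$.

The phases are defined by the usual mean-field criterion [3,15]. With $z$ standard Gaussian, consider
$$
q_*=\mathbb E\,\psi(\sqrt{q_*+D}\,z)^2,\qquad \chi_*=\mathbb E\,\psi'(\sqrt{q_*+D}\,z)^2.\tag{2}
$$
The ratio $\mathbb E\psi(\sqrt v z)^2/v$ decreases strictly from $g^2$ to $0$, while $1-D/v$ is nondecreasing. Hence there is exactly one solution $q_*>0$ if $D>0$ or $g>1$, and none otherwise. We call the network *ordered* if $\chi_*<1$ and *chaotic* if $\chi_*>1$. For $D=0$, every $g>1$ is chaotic by the strict Gaussian Poincaré inequality.

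An *algorithm with $K$ products* knows $\phi,g,D$ and $\mathbf b$. It makes $K$ adaptive queries of the form $\mathbf v\mapsto\mathbf J\mathbf v$ or $\mathbf v\mapsto\mathbf J^{\mathsf T}\mathbf v$ and then outputs a state. Randomness and all other computation are unrestricted. One evaluation of $\nabla E$ takes two products, so this class contains the discretized Langevin dynamics of Ref. [2], with any schedule of step sizes and temperatures.

## III. Single-neuron method

We first replace the network by one representative neuron. An *$n$-round scheme* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ and the following variables, for $1\le j\le n$.

* An $\mathcal F_0$-measurable input $b\sim\mathcal N(0,D)$.
* Queries $e_j,f_j\in L^2(\mathcal F_{j-1})$ such that $\|\sum c_je_j\|^2$ and $\|\sum c_jf_j\|^2$ are at most $\sum c_j^2$ for all real $c_j$.
* Answers $(G_j,H_j)$, which are $\mathcal F_j$-measurable, standard Gaussian in $\mathbb R^2$, and independent of $\mathcal F_{j-1}$.
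* A firing rate $m=\sum a_je_j$, with deterministic coefficients satisfying $\sum a_j^2=\|m\|^2$.

The *responses* and the *current* of the scheme are
$$
r_j=\mathbb E[mH_j],\qquad \hat x=b+\sum_ja_jG_j+\sum_jr_jf_j .\tag{3}
$$
The first sum is the Gaussian field of mean-field theory. The second is the reaction created by the transposed products.

**Lemma 1.**

(a) *Suppose that each family $(e_j)$, $(f_j)$ is orthonormal, and let $X$ be any square-integrable variable on the same space. There is an algorithm with $2n$ products whose output has independent coordinates distributed as $X$, and*
$$|\mathbf F(\mathbf x)|\le\|X-\hat x\|+3\|\psi(X)-m\|+o_{\mathbb P}(1).$$

(b) *Suppose that, with probability not tending to zero, an algorithm with $K$ products outputs an $(\epsilon,q_0)$-slow point with $\chi(\mathbf x)\ge\chi_0$. Then there is a $(K+1)$-round scheme with*
$$\|m-\psi(\hat x)\|\le g\epsilon,\qquad \|m\|^2\ge q_0,\qquad \|\psi'(\hat x)\|\ge\sqrt{\chi_0}-C\epsilon .$$

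The proof is in Appendix A. It uses Gaussian conditioning, as in the analysis of message passing [16,17] and of adaptive matrix queries [18].

## IV. Results and discussion

### A. The cost of a slow point changes at the edge of chaos

Let $K(\epsilon,q_0)$ be the least number of products with which an $(\epsilon,q_0)$-slow point can be found with high probability.

**Theorem 1.** *Consider the model of Sec. II with $D>0$ or $g>1$. For every sufficiently small $q_0>0$ there are $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$
\begin{aligned}
c\log(1/\epsilon)&\le K(\epsilon,q_0)\le C\log(1/\epsilon)&&\text{if }\chi_*<1,\\
c\,\epsilon^{-2/3}&\le K(\epsilon,q_0)\le C\,\epsilon^{-2/3}&&\text{if }\chi_*>1.
\end{aligned}
$$
*The lower bounds hold for every $q_0>0$, and an algorithm using fewer products succeeds with probability tending to zero.*

Since $E/N=|\mathbf F|^2/2$, the optimal energy per neuron after $K$ products is of order $K^{-3}$ in the chaotic phase. No discretized Langevin search that keeps the activity above $q_0$ can improve this order.

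Without inputs, the activity can also be prescribed.

**Theorem 2.** *Consider the model of Sec. II with $D=0$.*

(a) *If $g\le1$, then for every $q_0>0$ there is $\epsilon>0$ such that, with high probability, no $(\epsilon,q_0)$-slow point exists.*

(b) *If $g>1$ and $0<q<\frac2L(1-\frac1g)$, then for all small $\epsilon$ an algorithm with at most $C_q\,\epsilon^{-2/3}$ products outputs a state with $|\mathbf F(\mathbf x)|\le\epsilon$ with high probability, and $q(\mathbf x)\to q$ in probability.*

Thus states of vanishing energy per neuron occur on a whole interval of activities. For $\tanh$ this interval is $(0,1-1/g)$. To leading order as $g\downarrow1$, it is the range on which the expected number of exact fixed points is exponentially large [6].

### B. A fluctuation–response inequality limits every algorithm

The lower bound has two ingredients. The first says that every slow point of a chaotic network has mean squared slope above one. For typical exact fixed points this was predicted in Ref. [5]. Appendix B proves it for all slow points by using the partition function of the quasi-potential.

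**Proposition 1.** *Suppose that $\chi_*>1$, or that $D=0$ and $g\le1$. For every $q_0>0$ there are $\epsilon_0,\delta>0$ such that, with high probability, every $(\epsilon_0,q_0)$-slow point has $\chi(\mathbf x)\ge1+\delta$.*

Theorem 2(a) follows, since $\chi(\mathbf x)\le g^2$. The second ingredient is proved in Appendix C.

**Lemma 2.** *Let $G,H$ be independent standard Gaussians, and let $y$ be any centered square-integrable variable on the same space. For $x_0\in\mathbb R$ and $A,\lambda\in(0,1]$, the variable $\Psi=\psi(x_0+AG+y)$ satisfies*
$$
A\,\mathbb E[\Psi H]\le\frac\lambda2\operatorname{Var}\Psi+\frac1{2\lambda}\|y\|^2+CA^4,\tag{4}
$$
*where $C$ depends only on $\psi$.*

*Proof of the lower bounds in Theorem 1.* Suppose that an algorithm with $K$ products succeeds with probability not tending to zero. Take the scheme of Lemma 1(b), with $n=K+1$. We use $\chi_0=0$ in the ordered phase and, by Proposition 1, $\chi_0=1+\delta$ in the chaotic phase. Define the remaining fluctuation and response by
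$$
A_k^2=\sum_{j>k}a_j^2,\qquad R_k^2=\sum_{j>k}r_j^2 .
$$
Then $\sqrt{q_0}\le A_0\le C$ and $A_n=0$.

Fix $k<n$ with $A_k>0$, and abbreviate $A_k,A_{k+1},R_k,R_{k+1}$ by $A,A',R,R'$. Let $Q=1-\mathbb E[\,\cdot\,|\mathcal F_k]$ and $y=Q\sum r_jf_j$. The queries with index at most $k+1$ are $\mathcal F_k$-measurable, so
$$
\|Qm\|\le A',\qquad\|y\|\le R'.
$$
Bessel's inequality gives $R\le\|Qm\|$, and hence $R'\le R\le A'\le A$. We can write
$$
\hat x=x_0+AG+y,\qquad x_0=\mathbb E[\hat x|\mathcal F_k],\qquad G=A^{-1}\sum_{j>k}a_jG_j .
$$

Now $\|\psi(x_0+AG)-m\|\le gR'+g\epsilon$ and $\|\mathbb E[mG|\mathcal F_k]\|\le A'$. Gaussian integration by parts therefore gives
$$
pA\le A'+gR'+g\epsilon,\qquad p=\big\|\mathbb E[\psi'(x_0+AG)|\mathcal F_k]\big\|.\tag{5}
$$
Since $\|x_0+AG\|\le C$ and $\psi'>0$, Chebyshev's inequality gives $p\ge c$. Thus, for a constant $c_0\in(0,1)$,
$$
A'\ge c_0A-\epsilon.\tag{6}
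$$
Iterating Eq. (6) proves $n\ge c\log(1/\epsilon)$.

In the chaotic phase, consider a round with $\epsilon^{1/3}\le A\le3\epsilon^{1/3}/c_0$. Since $\|\hat x-x_0\|\le2A$, we have $p\ge\sqrt{1+\delta}-C(A+\epsilon)$. For small $\epsilon$, Eq. (5) then forces
$$
R\ge R'\ge cA.\tag{7}
$$
Set $H=R^{-1}\sum_{j>k}r_jH_j$, so that $\mathbb E[mH]=R$. Apply Lemma 2 conditionally on $\mathcal F_k$, with $\lambda=R'/(A'+g\epsilon)$, and average. Using $\|Q\psi(\hat x)\|\le A'+g\epsilon$, we obtain
$$
A(R-g\epsilon)\le R'(A'+g\epsilon)+CA^4 .
$$
It follows that $R(A-A')\le2g\epsilon A+CA^4$. By Eq. (7),
$$
A-A'\le C(\epsilon+A^3)\le C\epsilon .
$$
By Eq. (6), the first $A_k$ that is at most $3\epsilon^{1/3}/c_0$ is still at least $2\epsilon^{1/3}$. Descending from there to $\epsilon^{1/3}$ takes at least $c\epsilon^{-2/3}$ rounds. ∎

### C. A continuous profile attains the bound

For the upper bound we let the Gaussian field accumulate in a continuous time $t\in[-q,0]$. A *profile of length $q$* consists of a filtration $(\mathcal F_t)$, an $\mathcal F_{-q}$-measurable input $b\sim\mathcal N(0,D)$, a planar $(\mathcal F_t)$-Brownian motion $(Z,\tilde Z)$ and a square-integrable martingale $y$. The processes start from zero at time $-q$. With
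$$
X=b+Z_0+y_0,\qquad m_t=\mathbb E[\psi(X)|\mathcal F_t],
$$
we require that $\mathbb E\psi(X)^2=q$ and that there are bounded functions $M,Y,S$ with
$$
d\,\mathbb Em_t^2=M\,dt,\qquad d\,\mathbb Ey_t^2=Y\,dt,\qquad d\,\mathbb E[m_t\tilde Z_t]=S\,dt .
$$

The conditions $M=1$ and $Y\le S^2$ are the analogue of the budget constraint in Ref. [11]. They allow infinitesimal steps. Steps of finite size need a surplus in both budgets, as the next lemma shows. Its proof is in Appendix D.

**Lemma 3.** *Take a profile, times $-q=t_0<\dots<t_n=0$ with $n\ge2$, and a time $t'\le t_{n-1}$. Let $a,r\in L^2[-q,0]$ be deterministic, with $\int a^2=q$. Suppose that for $0\le k\le n-2$,*
$$
\int_{t_k}^{t_{n-1}}M\le\int_{t_{k+1}}^0a^2,\qquad \int_{\min(t_k,t')}^{t'}Y\le\int_{t_{k+1}}^0r^2 .\tag{8}
$$
*Then an algorithm with $2n$ products has independent output coordinates distributed as $X$, and*
$$
|\mathbf F(\mathbf x)|^2\le C\Big(|t_{n-1}|+\int_{t'}^0Y+\int_{-q}^0\big[(a-1)^2+(r-S)^2\big]\Big)+o_{\mathbb P}(1).\tag{9}
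$$
*The constant depends only on the bounds for $M$ and $S$.*

The main construction, given in Appendix E, produces a surplus quadratic in the remaining time. Since $|t|$ plays the role of $A^2$, this is the order allowed by Eq. (4).

**Proposition 2.** *If $\chi_*>1$, there is a profile such that $M,S\ge c$ near $t=0$ and, for all $t\in[-q,0]$,*
$$
\int_t^0(1-M)\ge c\,t^2(t+q),\qquad\int_t^0(S^2-Y)\ge c\,t^2 .\tag{10}
$$
*If $D=0$, its length can be any $q\in(0,\frac2L(1-\frac1g))$.*

*Proof of the upper bounds in Theorem 1 and of Theorem 2(b).* The output of Lemma 3 has activity tending to $q$, so it meets any threshold $q_0<q$.

In the ordered phase, take $q=q_*$ and $y=0$. Then $Y=S=0$ and $M(t)=\|\mathbb E[\psi'(X)|\mathcal F_t]\|^2\le\chi_*$. Lemma 3 applies with $a=1$, $r=0$ and $t_k=-q\chi_*^k$ for $k<n$. The squared speed is $O(\chi_*^{\,n})+o_{\mathbb P}(1)$, as required.

In the chaotic phase, take the profile of Proposition 2. For small $\omega>0$, put
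$$
\eta(t)=\omega^{5/4}|t|^{-1/4}\,\mathbf 1_{|t|<\omega},\qquad
a^2=1+\eta-\frac{4\omega^2}q\mathbf 1_{[-2q/3,-q/3]},\qquad r=S\sqrt{1+\eta},
$$
with $a\ge0$. Then $\int a^2=q$ and $\int\eta^2=2\omega^3$. Moreover, $\int_t^0a^2\ge|t|$ and $\int_t^0r^2\ge\int_t^0S^2$ for all $t$. For $|t|\le\omega$, both inequalities have an excess of at least $c\,\omega^{5/4}|t|^{3/4}$.

Choose a small constant $c'$, independent of $\omega$. Start from $t_1=-q+c'\omega^3$ and set
$$
t_{k+1}-t_k=\begin{cases}c'\,t_k^2(t_k+q),&|t_k|\ge\omega,\\ c'\,\omega^{5/4}|t_k|^{3/4},&|t_k|<\omega.\end{cases}
$$
Stop at the first point with $|t_k|\le\omega^3$, call it $t_{n-1}$, and take $t'=t_{n-1}$ and $t_n=0$. Every step before the last is at most $|t_k|/2$.

We check Eq. (8). Moving the lower limit from $t_k$ to $t_{k+1}$ changes $\int_t^01$ and $\int_t^0S^2$ by at most $C(t_{k+1}-t_k)$. For $k\ge1$ and $|t_k|\ge\omega$, this loss is covered by Eq. (10). For $|t_k|<\omega$, it is covered by the excess just noted. For $k=0$, the first condition follows from $\int_{-q}^0M\le q$ and $\int_{t_{n-1}}^0M\ge c\omega^3$, and the second from Eq. (10).

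Reaching $-q/2$ takes $O(\log(1/\omega))$ steps. After that, a dyadic range $|t|\asymp\ell$ takes $O(1/\ell)$ steps if $\ell\ge\omega$, and $O(\omega^{-5/4}\ell^{1/4})$ steps if $\omega^3\le\ell<\omega$. Hence $n=O(1/\omega)$. Equation (9) gives squared speed $O(\omega^3)+o_{\mathbb P}(1)$, and we take $\omega=c\epsilon^{2/3}$. ∎

## V. Concluding remarks

For independent couplings, the edge of chaos is also a transition in the cost of minimizing the quasi-potential. In the driven network, the optimal energy decays exponentially in the number of products on the ordered side and as $K^{-3}$ on the chaotic side. Fluctuation and response, the two kinds of order parameter identified in Ref. [2], have algorithmic counterparts that determine this rate.

Several questions remain open. We have not treated the critical line $\chi_*=1$ of the driven network, correlated couplings, or non-smooth transfer functions. Smoothness enters through the term $A^4$ in Eq. (4), so a kink may change the exponent. We also do not know whether Langevin dynamics attains the optimal rate, or whether our slow points lie near exact fixed points.

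## Appendix A: Gaussian conditioning

We prove Lemma 1. In round $j$, let the algorithm choose $\mathbf e_j,\mathbf f_j$ and receive $\mathbf W\mathbf e_j$ and $\mathbf W^{\mathsf T}\mathbf f_j$. By Gram–Schmidt we may assume that each family is orthonormal for $\langle\cdot,\cdot\rangle$, replacing a redundant query by any new direction. Let $\Pi_j$ and $\Pi'_j$ project onto the orthogonal complements of the first $j$ vectors of the two families. Then
$$
\Pi'_{j-1}\mathbf W\Pi_{j-1}=\tfrac1N(\Pi'_{j-1}\mathbf W\mathbf e_j)\mathbf e_j^{\mathsf T}+\tfrac1N\mathbf f_j(\Pi_j\mathbf W^{\mathsf T}\mathbf f_j)^{\mathsf T}+\Pi'_j\mathbf W\Pi_j .
$$
The three terms are orthogonal projections of the left side, and round $j$ reveals exactly the first two. By induction, $\Pi'_{j-1}\mathbf W\mathbf e_j$ and $\Pi_j\mathbf W^{\mathsf T}\mathbf f_j$ are, given the past, independent standard Gaussian vectors on the ranges of $\Pi'_{j-1}$ and $\Pi_j$.

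Add independent Gaussian components in the missing directions, of which there are at most $n$. This changes the vectors by $o_{\mathbb P}(1)$ in $|\cdot|$. It gives independent standard Gaussian vectors $\mathbf G_j,\mathbf H_j\in\mathbb R^N$ that are exactly independent of the past, including $\mathbf e_j,\mathbf f_j$. Summing over $j$, for $\mathbf m$ in the span of the $\mathbf e_j$ with $|\mathbf m|=O_{\mathbb P}(1)$, we get
$$
\mathbf W\mathbf m=\sum_j\langle\mathbf e_j,\mathbf m\rangle\mathbf G_j+\sum_j\langle\mathbf H_j,\mathbf m\rangle\mathbf f_j+o_{\mathbb P}(1).\tag{A1}
$$

*Part (a).* In round $j$, each neuron independently samples $(e_j,f_j)$ from its conditional law in the scheme, given that neuron's input and its earlier queries and answers. The algorithm orthonormalizes the sampled vectors, queries them, and passes the coordinates of $\mathbf G_j,\mathbf H_j$ to the neurons. At the end, each neuron samples $X$ from its conditional law.

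The records of the neurons are exactly independent copies of the variables of the scheme. By the law of large numbers, orthonormalization changes the sampled vectors by $o_{\mathbb P}(1)$. Let $\mathbf m,\hat{\mathbf x}$ collect the copies of $m,\hat x$. Equation (A1) gives $\mathbf b+\mathbf W\mathbf m=\hat{\mathbf x}+o_{\mathbb P}(1)$. The claim follows from the law of large numbers and $\|\mathbf W\|_{\rm op}\le3$.

*Part (b).* Append a round that queries $\mathbf m=\psi(\mathbf x)$. Set $a_j=\langle\mathbf e_j,\mathbf m\rangle$ and $r_j=\langle\mathbf H_j,\mathbf m\rangle$, and define $\hat{\mathbf x}$ as in Eq. (3). On the success event, Eq. (A1) gives $|\hat{\mathbf x}-\mathbf x|\le\epsilon+o_{\mathbb P}(1)$.

Consider the empirical law of the coordinates of $(\mathbf b,\mathbf m,(\mathbf e_j,\mathbf f_j,\mathbf G_j,\mathbf H_j)_j)$, together with the coefficients and the indicator of success. These objects are tight. Pass to a subsequence on which they converge in distribution and the success probability has a positive limit.

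For bounded continuous $h_1,h_2$, the conditional Chebyshev inequality gives
$$
\frac1N\sum_ih_1(\text{past of neuron }i)\,\big[h_2(G_{j,i},H_{j,i})-\mathbb Eh_2\big]\to0
$$
in probability. Using a countable determining family, we see that in almost every limit law $(G_j,H_j)$ is standard Gaussian and independent of
$$\mathcal F_{j-1}=\sigma\big(b,\ (e_l,f_l)_{l\le j},\ (G_l,H_l)_{l<j}\big).$$
Fatou's lemma gives the norm bounds on the queries. The identities $m=\sum a_je_j$, $\|m\|^2=\sum a_j^2$ and $r_j=\mathbb E[mH_j]$ pass to the limit, because $m$ is bounded and $|\mathbf H_j|=O_{\mathbb P}(1)$. The three asserted inequalities involve bounded continuous functions, so they hold on the limiting success event. Any realization in that event is the required scheme. ∎

## Appendix B: Instability of slow points

We prove Proposition 1, assuming without loss that $q_0\le\bar q$. Consider the restricted partition function
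$$
\mathcal Z=(2\pi T)^{-N/2}\int_\Omega e^{-E(\mathbf x)/T}d\mathbf x,\qquad\Omega=\{q(\mathbf x)\ge q_0/2,\ \chi(\mathbf x)\le1+2\delta\}.
$$
We show that its mean is exponentially small, whereas one slow point with $\chi\le1+\delta$ would make it much larger.

*The mean.* By the hypothesis and compactness, there is $\delta_0>0$ with the following property. For all $q\in[q_0/2,\bar q]$ and all small $T$, with $v=q+D+T$,
$$
\max\big\{|\mathbb E\psi(\sqrt vz)^2-q|,\ \mathbb E\psi'(\sqrt vz)^2-1\big\}\ge3\delta_0 .
$$
Averaging over $\mathbf W$ and $\mathbf b$ gives $\mathbb E\mathcal Z=\int_\Omega\varphi_{q(\mathbf x)+D+T}(\mathbf x)\,d\mathbf x$, where $\varphi_v$ is the density of $\mathcal N(0,v\mathbf I)$. Split the range of $q(\mathbf x)$ into $N$ equal intervals. On each, replacing $q(\mathbf x)$ by the right endpoint costs at most a constant factor. Hoeffding's inequality then gives
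$$
\mathbb E\mathcal Z\le e^{-c_*N}\tag{B1}
$$
for large $N$, with $c_*>0$ independent of $\delta\le\delta_0$ and of small $T$.

*A uniform determinant bound.* Let $\mathbf d\in[0,g]^N$ with $|\mathbf d|^2\le1+\delta$, and put $\mathbf M=\mathbf I-\mathbf W\operatorname{diag}(\mathbf d)$. Every minor of $\mathbf M$ is a sum of distinct multilinear monomials in the $W_{ij}$, and these are orthogonal. A given set of $k$ columns carries at most $k!$ monomials. The mean square of the minor is therefore at most $\sum_{k\le N}|\mathbf d|^{2k}$. (An exact second-moment formula of this kind appears in Ref. [6].) The Cauchy–Binet formula gives, for $\eta\in(0,1)$,
$$
\mathbb E\det(\eta+\mathbf M^{\mathsf T}\mathbf M)\le(N+1)(1+\delta)^N\sum_k\binom Nk^2\eta^k\le(N+1)e^{N(\delta+2\sqrt\eta)} .
$$

The logarithm of this determinant is $\sqrt{N/\eta}$-Lipschitz in $\mathbf M$ for the Frobenius norm. By Gaussian concentration, it exceeds its mean by $\delta N$ with probability at most $e^{-cN^2}$. When $\|\mathbf W\|_{\rm op}\le3$, rounding the entries of $\mathbf d$ down to multiples of $\delta\sqrt\eta/3$ changes it by at most $\delta N$. There are only $e^{O(N)}$ rounded vectors. Fix $\delta,\eta$ with $3\delta+2\sqrt\eta<c_*/2$. By Jensen's inequality and a union bound, with high probability
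$$
\det(\eta+\mathbf M^{\mathsf T}\mathbf M)\le e^{c_*N/2}\quad\text{for all such }\mathbf d.\tag{B2}
$$

*The weight of one slow point.* Assume Eq. (B2) and $\|\mathbf W\|_{\rm op}\le3$. Suppose that $\mathbf x$ is $(T,q_0)$-slow and $\chi(\mathbf x)\le1+\delta$. Take $\mathbf d=\psi'(\mathbf x)$ and $\boldsymbol\xi\sim\mathcal N(0,T(\eta+\mathbf M^{\mathsf T}\mathbf M)^{-1})$. A change of measure gives
$$
\mathcal Z\ge e^{-c_*N/4}\,\mathbb E_{\boldsymbol\xi}\Big[\mathbf 1_\Omega(\mathbf x+\boldsymbol\xi)\,e^{-N(|\mathbf F(\mathbf x+\boldsymbol\xi)|^2-|\mathbf M\boldsymbol\xi|^2)/2T}\Big].
$$
Let $\boldsymbol\xi^2$ be the coordinatewise square. We have $\mathbb E|\mathbf M\boldsymbol\xi|^2\le T$ and $\mathbb E|\boldsymbol\xi^2|^2\le3T^2/\eta^2$. So with probability at least $1/2$,
$$|\mathbf M\boldsymbol\xi|\le2\sqrt T,\qquad|\boldsymbol\xi|^2\le|\boldsymbol\xi^2|\le4T/\eta .$$
On this event, $\mathbf x+\boldsymbol\xi\in\Omega$ for small $T$, and Taylor's formula gives $|\mathbf F(\mathbf x+\boldsymbol\xi)|\le|\mathbf M\boldsymbol\xi|+CT/\eta$. Hence
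$$\mathcal Z\ge\tfrac12e^{-c_*N/4-C_\eta\sqrt T\,N}\ge e^{-c_*N/2}$$
for a small fixed $T$ and large $N$. By Eq. (B1) and Markov's inequality, this has vanishing probability. We take $\epsilon_0=T$. ∎

## Appendix C: The fluctuation–response inequality

We prove Lemma 2. Comparing $\Psi$ with $\psi(x_0+AG)$ gives $\mathbb E[\Psi H]\le g\|y\|$. This proves Eq. (4) when $\|y\|\ge2gA$.

Otherwise, write $y=y_1G+y_2H+w$ with $w$ orthogonal to $1,G,H$. Put $\xi=(A+y_1)G+y_2H$. Both of its coefficients are $O(A)$. We have
$$
\Psi=\psi(x_0+\xi)+\psi'(x_0)w+\rho,\qquad|\rho|\le C|w|\min(1,|\xi|+|w|)\le C\big(|w||\xi|+|w|^{3/2}\big).
$$
Let $p=\mathbb E\psi'(x_0+\xi)$. Gaussian integration by parts gives
$$
\Psi_1:=\mathbb E[\Psi G]=p(A+y_1)+\rho_1,\qquad\Psi_2:=\mathbb E[\Psi H]=py_2+\rho_2,
$$
where $|\rho_i|\le C(A\|w\|+\|w\|^{3/2})$ by Hölder's inequality. The terms containing $p$ cancel in the following combination, and Young's inequality yields
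$$
(A+y_1)\Psi_2-y_2\Psi_1\le C\big(A^2\|w\|+A\|w\|^{3/2}\big)\le\tfrac12\|w\|^2+CA^4 .
$$
Finally,
$$y_2\Psi_1-y_1\Psi_2\le\frac\lambda2(\Psi_1^2+\Psi_2^2)+\frac1{2\lambda}(y_1^2+y_2^2).$$
Add the two inequalities and use $\Psi_1^2+\Psi_2^2\le\operatorname{Var}\Psi$ and $\lambda\le1$. ∎

## Appendix D: From a profile to an algorithm

We first show how to schedule the queries. Let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration with $L^2(\mathcal F_0)$ infinite-dimensional, and write $\mathbb E_k$ for its conditional expectations. Suppose that
$$
\|m\|^2=\sum_{j=1}^na_j^2,\qquad\|m-\mathbb E_km\|^2\le\sum_{j\ge k+2}a_j^2\quad(0\le k<n).\tag{D1}
$$
Then $m=\sum a_je_j$ for some orthonormal $e_j\in L^2(\mathcal F_{j-1})$.

To see this, suppose that $e_1,\dots,e_{j-1}$ have been chosen with $\mathbb E[me_l]=a_l$. The variable $v=\mathbb E_{j-1}m-\sum_{l<j}a_le_l$ is orthogonal to them, and Eq. (D1) gives $\|v\|\ge|a_j|$. Choose a unit vector $\zeta\in L^2(\mathcal F_0)$ orthogonal to $m,e_1,\dots,e_{j-1}$, and set
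$$e_j=\frac{a_j}{\|v\|^2}\,v+\sqrt{1-\frac{a_j^2}{\|v\|^2}}\;\zeta,$$
with $e_j=\zeta$ if $v=0$. This extends the orthonormal family and gives $\mathbb E[me_j]=a_j$. After $n$ steps, equality in Bessel's inequality gives $m=\sum a_je_j$.

*Proof of Lemma 3.* Put $m=m_{t_{n-1}}$ and $y=y_{t'}$. Replace $a$ and $r$ by zero on suitable initial intervals, obtaining $a^\circ,r^\circ$ with $\int(a^\circ)^2=\|m\|^2$ and $\int(r^\circ)^2=\|y\|^2$. This is possible because $\|m\|^2\le q$ and because of Eq. (8) at $k=0$. Each tail integral is replaced by its minimum with the new total, so Eq. (8) remains true.

On $I_j=[t_{j-1},t_j]$, define nonnegative $a_j,\tilde r_j$ and the answers by
$$
a_j^2=\int_{I_j}(a^\circ)^2,\quad\tilde r_j^2=\int_{I_j}(r^\circ)^2,\quad G_j=\frac1{a_j}\int_{I_j}a^\circ dZ,\quad H_j=\frac1{\tilde r_j}\int_{I_j}r^\circ d\tilde Z .
$$
When a denominator vanishes, use a fresh independent Gaussian instead. Take the filtration $(\mathcal F_{t_k})$, enlarged by these Gaussians in their respective rounds and by an independent uniform variable at the start. Condition (D1) holds for $(m,a_j)$ and for $(y,\tilde r_j)$. We obtain orthonormal queries with $m=\sum a_je_j$ and $y=\sum\tilde r_jf_j$.

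The responses satisfy $r_j=0$ if $\tilde r_j=0$, and otherwise
$$r_j-\tilde r_j=\frac1{\tilde r_j}\int_{I_j}r^\circ\,(S\mathbf 1_{t\le t_{n-1}}-r).$$
By Cauchy–Schwarz, $\sum(r_j-\tilde r_j)^2\le2\int(r-S)^2+C|t_{n-1}|$. Also,
$$
X-\hat x=\int(1-a^\circ)\,dZ+(y_0-y)+\sum_j(\tilde r_j-r_j)f_j,
$$
and $\int(a-a^\circ)^2=q-\|m\|^2=\|\psi(X)-m\|^2\le C|t_{n-1}|$. Lemma 1(a) now gives Eq. (9). ∎

## Appendix E: Construction of the profile

We prove Proposition 2. The profile has an early stage $[-q,-\tau]$, which preserves both budgets, and a short late stage $[-\tau,0]$, which creates the surplus.

The constants $q_1,\lambda_0,\kappa,\sigma,\tau,n_0$ are fixed in this order. The middle four are small and positive, and $n_0\ge1/\tau$ is a large integer. The constants in $C$ and $O(\cdot)$ do not depend on the last five.

### 1. The process

Let $B,\tilde B$ be independent Brownian motions, independent of $b$. Let $\lambda_t\in[0,2]$ be a deterministic step function, to be chosen in step 3. For an adapted angle $\alpha_t$ and coefficient $s_t$, set
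$$
\begin{gathered}
dX_t=s_t\,dB,\qquad X_{-q}=b,\qquad y_t=X_t-b-Z_t,\\
dZ=\cos\alpha_t\,dB-\sin\alpha_t\,d\tilde B,\qquad d\tilde Z=\sin\alpha_t\,dB+\cos\alpha_t\,d\tilde B .
\end{gathered}
$$
By Lévy's characterization, $(Z,\tilde Z)$ is a planar Brownian motion. The final current is $X=X_0$.

In the late stage, take
$$
\tan\alpha_t=\lambda_t\psi'(X_t),\qquad s_t=\cos\alpha_t+\kappa\,\psi''(X_t)\sin\theta_t,\qquad\theta_t=|t|\int_{-\tau}^t\frac{d\tilde B_{t'}}{|t'|},
$$
with $|\alpha_t|<\pi/2$. Here $\theta$ is a Brownian bridge, and $\mathbb E\theta_t^2\le|t|$.

Let $v(t,x,\theta)$ be the expectation of $\psi(X_0)$ when the process starts from $(x,\theta)$ at time $t$. The coefficient $s$ has uniformly bounded derivatives of every order in $(x,\theta)$. The bridge depends on its starting value through $\partial\theta_{t'}/\partial\theta=t'/t\in[0,1]$. Standard estimates for stochastic flows [19] therefore bound all space derivatives of $v$, and give $\|\partial_\theta X_{t'}\|\le C\sqrt{|t|}$. Differentiating
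$$v=\psi(x)+\tfrac12\int_t^0\mathbb E[\psi''(X_{t'})s_{t'}^2]\,dt'$$
yields, uniformly in $(x,\theta)$,
$$
v_x=\psi'(x)+O(|t|),\qquad v_\theta=\kappa\int_t^0\frac{t'}t\,\mathbb E\big[\psi''(X_{t'})^2s_{t'}\cos\theta_{t'}\big]dt'+O(|t|^{3/2}).\tag{E1}
$$

In the early stage, solve backward in time
$$
u_t+\frac{u_{xx}}{2(1+\lambda_t^2u_x^2)}=0,\qquad u(-\tau,x)=v(-\tau,x,0).\tag{E2}
$$
For constant $\lambda>0$, this is curve shortening flow for the graph of $\lambda u$. We use the classical theory of uniformly parabolic quasilinear equations [20, Chap. V]. For constant $\lambda\in[0,2]$ and data bounded together with all derivatives, it gives a unique solution in the same class on any finite time interval. The bound on $|u_x|$ is preserved, and the other bounds depend only on the length of the interval and the bounds for the data. We apply this on the finitely many intervals where $\lambda_t$ is constant, and take
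$$\tan\alpha_t=\lambda_tu_x(t,X_t),\qquad s_t=\cos\alpha_t .$$

By Itô's formula, $m_t$ equals $u(t,X_t)$ in the early stage and $v(t,X_t,\theta_t)$ in the late stage. Thus $dm_t=\mu\,dB+\nu\,d\tilde B$, where $(\mu,\nu)$ is $(u_x\cos\alpha,0)$ and $(v_xs,v_\theta)$, respectively. The rates are bounded by $C$ and equal
$$
M=\mathbb E[\mu^2+\nu^2],\qquad Y=\mathbb E[(s-\cos\alpha)^2+\sin^2\alpha],\qquad S=\mathbb E[\mu\sin\alpha+\nu\cos\alpha].
$$
From $S^2\ge2\lambda S-\lambda^2$ we get
$$
\begin{aligned}
S^2-Y&\ge\Gamma+\lambda^2(M-1),\\
\Gamma&=\mathbb E\big[2\lambda\nu\cos\alpha-\lambda^2\nu^2-(s-\cos\alpha)^2-(\sin\alpha-\lambda\mu)^2\big].
\end{aligned}\tag{E3}
$$
In the early stage, $\Gamma=0$ and $M=\mathbb E[u_x^2/(1+\lambda^2u_x^2)]$. The condition $M=1$ then has the form of the equation that determines the Kac–Rice determinant in Ref. [5]. In the late stage, Eq. (E1) gives
$$
M=\mathbb E\frac{\psi'(X)^2}{1+\lambda^2\psi'(X)^2}+O(\sqrt\tau),\qquad S=\lambda M+O(\sqrt\tau).\tag{E4}
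$$
Since $\|X\|\le C$ and $\psi'>0$, we have $M\ge c$ in the late stage.

### 2. The initial segment

If $D>0$, then $\|\psi(X)\|\ge\|\psi(b)\|-C\sqrt q$. Fix $q_1>0$ so small that $\mathbb E\psi(X)^2>q$ when $q=q_1$, for every choice of $\lambda$. We let $q$ vary in $[q_1,\bar q]$ and put $q'=q$.

If $D=0$, let $q_1=q$ be the prescribed activity. We let $q'$ vary in $[\tau,q]$ and set $\lambda_t=0$ on $[-q,-q']$. We claim that
$$
\mathbb Em_t^2\ge(1+c)(t+q),\qquad t\in[-q,-q'],\tag{E5}
$$
with $c>0$ independent of small $\tau$.

The late dynamics is symmetric under $(x,\theta)\mapsto(-x,-\theta)$, so $u$ is odd in $x$. By Eq. (E1), $u(-\tau,x)\ge(g-C\tau)x-gLx^3/6$ for $x\ge0$. Start the early diffusion from $x\ge0$ at time $t$, and stop it at zero or at time $-\tau$. Its mean remains $x$, and its third moment is at most $x^3+3|t|x$ because $s^2\le1$. Therefore
$$u(t,x)\ge(g-C\tau)x-\frac{gL}6(x^3+3|t|x),\qquad x\ge0 .$$
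For $t\le-q'$ we have $X_t\sim\mathcal N(0,t+q)$, and so
$$\mathbb E[X_tm_t]\ge(t+q)\,\big[g(1-Lq/2)-C\tau\big].$$
By the assumption on $q$, we have $g(1-Lq/2)>1$. Cauchy–Schwarz gives Eq. (E5).

In both cases, let $\epsilon_0$ and $\delta\le1$ be given by Proposition 1 with $q_0=q_1/2$. Fix $\lambda_0\in(0,1)$ with $\lambda_0^2g^2\le\delta/2$.

### 3. Self-consistency

Divide $[-q',-\tau]$ into $n_0$ equal cells. Divide $[-\tau,0)$ into infinitely many cells at the points $-\tau n_0/(n_0+k)$, $k\ge0$. A cell $I$ containing $t$ has length
$$
|I|\le\frac{C}{\tau^2n_0}\min(|t|,\tau)^2.\tag{E6}
$$
Let $\lambda_t=\lambda_I$ on $I$, with $\lambda_I\in[0,2]$ on early cells and $\lambda_I\in[\lambda_0,2]$ on late cells. The target rate is $M^*=1$ in the early stage and $M^*=1-\sigma|t|$ in the late stage. Consider the map
$$
\lambda_I\mapsto\Big[\lambda_I+\int_I(M-M^*)\Big],\qquad q'\mapsto\big[q'+\mathbb E\psi(X)^2-q\big],
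$$
where the brackets denote projection onto the allowed interval.

The parameter set is convex and compact in the product topology. To check continuity, take a convergent sequence of parameters, so that $\lambda_t$ converges for almost every $t$. Stability of Lipschitz stochastic equations gives pointwise convergence of $v$. The uniform derivative bounds and uniqueness for Eq. (E2) give locally uniform convergence of $u$ and $u_x$. Hence $X$ converges in $L^2$. So does each $m_t$, and the integrals $\int_IM$, which are increments of $\mathbb Em_t^2$, converge as well. The Schauder–Tychonoff theorem gives a fixed point.

If $\lambda_I=2$, then $M\le\frac14+C\sqrt\tau<M^*$ on $I$. So at the fixed point every cell satisfies
$$
\int_IM\le\int_IM^*,\quad\text{with equality unless }\lambda_I\text{ is at its lower limit.}\tag{E7}
$$

At the lower limit of $q'$ we have $\mathbb E\psi(X)^2>q$. This follows from the choice of $q_1$ if $D>0$, and from Eq. (E5) at $t=-\tau$ if $D=0$. At the upper limit we have $\mathbb E\psi(X)^2<q$. This follows from $\psi^2<\bar q$ if $D>0$, and from $m_{-q}=0$ and Eq. (E7) if $D=0$. Thus $q'$ is interior and $\mathbb E\psi(X)^2=q$, so we have a profile.

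Summing Eq. (E7) gives $\int_t^0(1-M)\ge\frac\sigma2\min(|t|,\tau)^2$ at cell endpoints. For large $n_0$, Eq. (E6) extends this to all $t\ge-q'$, with $\sigma/4$ in place of $\sigma/2$. For $t<-q'$, we use $\int_t^0(1-M)=\mathbb Em_t^2-(t+q)$ and Eq. (E5). This proves the first inequality in Eq. (10).

### 4. The late stage is unstable

We next show that equality holds in Eq. (E7) on every late cell. To do so, we first use the profile at low accuracy.

By Eqs. (E3) and (E7), $\int_I(S^2-Y)\ge0$ on every early cell. These cells have length $O(\tau)$, and so does the late stage. Hence $\int_t^0(S^2-Y)\ge-C_1\tau$ for all $t$.

Choose $t'\le-\tau$ with $\int_{t'}^0Y=C_2\tau$, where $C_2>C_1+\sup Y$. If no such time exists, take $t'=-q$. Apply Lemma 3 with $a=1$, $r=S$, $t_{n-1}=-\tau$ and a fine grid on $[-q,-\tau]$. The first condition in Eq. (8) holds because $\int_{t_k}^{-\tau}M\le|t_k|-c\tau$. The second holds by the choice of $t'$.

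The output has speed at most $C\sqrt\tau+o_{\mathbb P}(1)$, which is below $\epsilon_0$ for small $\tau$. Its activity tends to $q\ge q_1$. Proposition 1 and the law of large numbers imply
$$\mathbb E\psi'(X)^2\ge1+\delta .$$
On a late cell with $\lambda_I=\lambda_0$, Eq. (E4) would now give
$$M\ge\frac{1+\delta}{1+\delta/2}-C\sqrt\tau>1,$$
contradicting Eq. (E7). Thus $\int_IM=\int_IM^*$ on all late cells. Equation (E4) also gives $S\ge c$ in the late stage.

### 5. The surplus

We have $\mathbb E\psi(X)^2\ge q_1$ and $\|X\|\le C$, and $\psi''$ vanishes only at zero. Hence $\mathbb E\psi''(X)^2\ge c_2$, with $c_2>0$ independent of $\kappa,\sigma,\tau,n_0$. In the late stage, $\cos\alpha_t\ge c_1=(1+4g^2)^{-1/2}$ and $s_t\cos\theta_t=\cos\alpha_t+O(|\theta_t|)$. Since $\int_t^0(t'/t)\,dt'=|t|/2$, Eq. (E1) gives
$$
\mathbb E[\nu\cos\alpha]\ge\tfrac12\kappa c_1^2c_2|t|-C|t|^{3/2}.
$$
The other terms of $\Gamma$ are controlled by
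$$
|\nu|\le C|t|,\qquad|s-\cos\alpha|\le C\kappa|\theta_t|,\qquad|\sin\alpha-\lambda\mu|\le C(\kappa|\theta_t|+|t|).
$$
Using $\mathbb E\theta_t^2\le|t|$, we conclude that
$$
\Gamma\ge\big(\kappa\lambda_0c_1^2c_2-C\kappa^2-C\sqrt\tau\big)|t| .
$$
The gain is linear in $\kappa$ and the loss is quadratic. We may therefore choose $\kappa$, then $\sigma$, and then $\tau$, so that $\Gamma\ge5\sigma|t|$.

On a late cell, $\lambda^2\le4$ and $\int_I(M-1)=-\sigma\int_I|t|$. Equation (E3) thus gives $\int_I(S^2-Y)\ge\sigma\int_I|t|$. Early cells contribute nonnegatively, and $S=Y=0$ before $-q'$. Summing over cells and using Eq. (E6) with $n_0$ large, we obtain
$$\int_t^0(S^2-Y)\ge\frac\sigma4\min(|t|,\tau)^2$$
for all $t\in[-q,0]$. This is the second inequality in Eq. (10). ∎
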